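# EXACT ERROR ASYMPTOTICS FOR BIVARIATE PENALIZED SPLINES OVER TRIANGULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lai and Wang (2013) bounded the order of the $L^2$ and supremum norm errors of the penalized spline estimator over a triangulation. We determine both errors to first order. The setting is a quasi-uniform triangulation, $C^r$ splines of degree at least $3r+2$, a design density bounded away from zero and infinity, and a bandwidth that tends to zero slowly enough; the supremum norm also needs a moment condition. For every continuous regression function, each error is asymptotically equivalent to a nonrandom quantity. For smooth regression functions and continuous densities, we identify the limiting constants and the asymptotic bias in two cases: uniformly refined triangulations, and arbitrary quasi-uniform triangulations that are fine relative to the penalty. In these cases the bias problem raised by Lai and Wang is solved. Closed forms are given for the interior bias of $C^1$ quintics and, apart from a corner term, for fine triangulations.

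*Key words and phrases:* Asymptotic bias, Bernoulli polynomial, boundary layer, penalty, spline, triangulation.

## 1. Introduction

Splines over triangulations are well suited to data on a planar region with corners and holes. Lai and Wang (2013) began the statistical theory of the bivariate penalized spline over a triangulation (BPSOT). Let $n$ be the sample size, $h$ the mesh size, $\lambda$ the penalty parameter, and $\rho=\lambda/n$. For a regression function in $W^{\ell+1,\infty}$ and a well-spread design, their main theorem bounds the $L^2$ error by
$$
O_P\{h^{\ell+1}+\rho h^{-3}+\rho h^{\ell-4}+(nh^2)^{-1/2}\}, \tag{1.1}
$$
with a factor $(\log n)^{1/2}$ in the last term for the supremum norm. This yields the optimal rates of Stone (1982) when the penalty is light. It does not say how large the error actually is. In their Remark 3 they list an explicit expression for the asymptotic bias as an open problem, even for data without noise.

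Later work has sharpened the orders. Huang and Su (2021) obtained $L^2$ rates over triangulations for light and heavy penalties. Their bound, which also controls the roughness of the fit, has a term $\rho$ for the squared shrinkage bias. Xiao (2019) obtained rates for penalized tensor product splines. Supremum norm rates for related Sobolev-penalized estimators are in Tuo and Zou (2024) and Peng (2026).

Leading terms are known mainly for univariate and product structures. For univariate splines, Zhou, Shen, and Wolfe (1998) and Claeskens, Krivobokova, and Opsomer (2009) expressed the approximation bias by a Bernoulli polynomial. Rice and Rosenblatt (1983) showed that the boundary can dominate the integrated bias of a smoothing spline. Xiao, Li, and Ruppert (2013) found the interior bias of a tensor product smoother. Cattaneo, Farrell, and Feng (2020) expanded the bias and integrated risk of unpenalized partitioning estimators. They take a leading approximation error as an assumption, and obtain limiting constants on tensor product partitions. Beśka and Dziedziul (2018) used Bernoulli splines to describe the error of the unpenalized projection onto the shifts of one box spline. To our knowledge, neither the leading bias nor the leading constant of either error was known for the BPSOT estimator.

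We replace (1.1) by asymptotic equalities. Under the conditions of Section 3, Theorem 1 gives nonrandom equivalents of both errors on every quasi-uniform triangulation, which may have more than $n$ triangles. Theorems 2 and 3 give the limiting constants and the pointwise bias for smooth regression functions, when the triangulation is uniformly refined or $h=o(\rho^{1/4})$. In the latter case, the squared shrinkage bias is an explicit boundary integral times $\rho^{5/4}$ to first order.

Section 2 introduces the estimator and its limiting models. Section 3 states the results, Section 4 gives closed forms, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Triangulations and Penalized Spline Estimators

Let $\Omega\subset\mathbb R^2$ be a compact connected polygonal domain with Lipschitz boundary; holes are allowed. We observe an i.i.d. sample from
$$
Y_i=m(X_i)+\sigma(X_i)\epsilon_i,\qquad i=1,\dots,n .
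$$
Here $X_i$ has density $f$ on $\Omega$, and $\epsilon_i$ is independent of $X_i$ with mean 0 and variance 1. We write $E_n$ for the sample average, $\|u\|_{L^2}^2=\int_\Omega u^2f$, and $\|u\|_\infty=\sup_\Omega|u|$. The condition $m\in C^k$ means that $m$ extends to a $C^k$ function on $\mathbb R^2$. The second normal derivative on $\partial\Omega$ is $m_{\nu\nu}$.

### 2.1. Triangulations

Let $\triangle=\triangle_n$ be a triangulation of $\Omega$ with longest edge $h$. It is $\beta$-quasi-uniform if every triangle has inradius at least $h/\beta$. Let $\mathcal S=S_d^r(\triangle)$ be the space of $C^r$ functions that are polynomials of degree at most $d$ on each triangle. The $J$-fold refinement of a triangulation cuts each triangle into $J^2$ congruent triangles by lines parallel to its edges.

### 2.2. The estimator and its equivalent kernel

Let $\mathcal E(u,s)=\int D^2u:D^2s$, where the colon is the Frobenius product of Hessians. For $\lambda\ge0$, the estimator $\widehat m_\lambda$ minimizes
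$$
\sum_{i=1}^n\{s(X_i)-Y_i\}^2+\lambda\mathcal E(s,s),\qquad s\in\mathcal S .
$$
Both $\triangle$ and $\lambda$ are nonrandom. The fit to the noise-free values $m(X_i)$ is denoted by $s_{\lambda,m}$; it is the conditional mean of $\widehat m_\lambda$ given the design.

Fix a *bandwidth* $\delta\asymp h+\rho^{1/4}$, and put
$$
L=\log(1/\delta),\qquad \gamma_n=\{L/(n\delta^2)\}^{1/2}.
$$
In the spirit of Silverman (1984), define the equivalent kernel $K_x\in\mathcal S$ by
$$
\int K_xsf+\rho\,\mathcal E(K_x,s)=s(x),\qquad s\in\mathcal S ,
$$
and set
$$
B(x)=\int K_xmf-m(x),\qquad V(x)=\frac1n\int K_x^2\sigma^2f .
$$

### 2.3. Limiting models

Fix a triangulation $\triangle_0$ of $\Omega$. We compute limits in two cases.

**(U)** $\triangle$ is the $J$-fold refinement of $\triangle_0$, $\delta=1/J$, and $\rho/\delta^4\to\kappa\in[0,\infty)$.

**(P)** $h=o(\rho^{1/4})$, $\delta=\rho^{1/4}$, and $\kappa=1$. Here $\triangle$ need not be related to $\triangle_0$.

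Every sequence of uniform refinements and penalties with vanishing bandwidth has a subsequence of one of these kinds.

A *face* $F$ is an open triangle, an open edge, or a vertex of $\triangle_0$. Let $p_F$ be a vertex of $F$, and let $\Lambda_F$ be the lattice generated by its edge vectors, which has rank $\dim F$. Let $\mathcal C_F$ be the tangent cone of $\Omega$ at a point of $F$: a plane, a half-plane, or a sector. It is the union of the tangent cones of the closed triangles $T\in\triangle_0$ that contain $F$. Tile the cone of each such $T$ by translates of $\pm T$ with vertices in $\Lambda_T$. This gives a $\Lambda_F$-periodic triangulation $\triangle_F$ of $\mathcal C_F$.

Let $\mathcal V_F=S_d^r(\triangle_F)\cap H^2(\mathcal C_F)$ in case (U), and $\mathcal V_F=H^2(\mathcal C_F)$ in case (P). For $z\in\overline F$ and $y\in\mathcal C_F$, define $g_y\in\mathcal V_F$ by
$$
a_z(g_y,s):=f(z)\int g_ys+\kappa\,\mathcal E(g_y,s)=s(y),\qquad s\in\mathcal V_F, \tag{2.1}
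$$
with integrals over $\mathcal C_F$. Let $P_z(y)=\sum_{|\alpha|=d+1}D^\alpha m(z)y^\alpha/\alpha!$. The approximation, shrinkage and variance *profiles* at $(F,z)$ are
$$
b(y)=a_z(g_y,P_z)-P_z(y),\qquad w(y)=-D^2m(z):\!\int D^2g_y,\qquad v(y)=\sigma^2(z)f(z)\int g_y^2 .
$$
In case (P) we set $b=0$. The profiles do not depend on $n$.

## 3. Theoretical Results

### 3.1. The size of the error

We use the following conditions.

**(C1)** $m$ and $\sigma$ are continuous on $\Omega$, $\sigma>0$, and $f$ is bounded away from zero and infinity.

**(C2)** $r\ge1$, $d\ge3r+2$, and $\triangle$ is $\beta$-quasi-uniform, with $r,d,\beta$ fixed.

**(C3)** $\delta\to0$ and $n\delta^2/L\to\infty$.

**(C4)** For some $q>2$, $E|\epsilon|^q<\infty$ and $n^{1-2/q}\delta^2/L\to\infty$.

**Remark 1.** The density condition replaces the requirement of Lai and Wang (2013) that every triangle contain enough data. Under (C3), most triangles may be empty.

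Condition (C4) is used only for the supremum norm, where some such condition is necessary. Suppose that $\epsilon$ is symmetric with $P(|\epsilon|>t)\asymp t^{-q}$. By Lemma 2 below, reversing the sign of the largest $\epsilon_i$ changes $\widehat m_\lambda(X_i)$ by at least $c|\epsilon_i|/(n\delta^2)$. So the error exceeds $cn^{1/q}/(n\delta^2)$ with probability bounded away from zero. This is of larger order than $\gamma_n$ if $n^{1-2/q}\delta^2L\to0$.

**Proposition 1.** *Under* (C1)–(C3), *$\|B\|_\infty\to0$, and $V(x)\asymp(n\delta^2)^{-1}$ uniformly on $\Omega$. If $m\in W^{\ell+1,\infty}(\Omega)$ with $1\le\ell\le d$, then $\|B\|_\infty=O(h^{\ell+1}+\rho\delta^{-2})$. If also $\ell\ge2$, then $\|B\|_{L^2}=O(h^{\ell+1}+\rho\delta^{-3/2})$.*

Call a nonempty set $Z\subset\Omega$ *separated* if its points are at least $\delta$ apart, and put
$$
M_n=\sup_{Z\text{ separated}}\ \min_{x\in Z}\Big[|B(x)|+\{2V(x)\log|Z|\}^{1/2}\Big].
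$$

**Theorem 1.** *Under* (C1)–(C3), *$\widehat m_\lambda$ is unique with probability tending to one, and*
$$
\|\widehat m_\lambda-m\|_{L^2}^2=\{1+o_P(1)\}\int_\Omega(B^2+V)f .
$$
*If* (C4) *also holds, then*
$$
\|\widehat m_\lambda-m\|_\infty=M_n+o_P(\gamma_n)=\{1+o_P(1)\}M_n,\qquad M_n\asymp\|B\|_\infty+\gamma_n .
$$

**Remark 2.** For $m\in W^{\ell+1,\infty}(\Omega)$ with $2\le\ell\le d$, these results improve (1.1) to
$$
\|\widehat m_\lambda-m\|_{L^2}=O_P\Big(h^{\ell+1}+\frac{\rho}{\delta^{3/2}}+\frac1{\sqrt n\,\delta}\Big),\qquad
\|\widehat m_\lambda-m\|_\infty=O_P\Big(h^{\ell+1}+\frac{\rho}{\delta^{2}}+\gamma_n\Big).
$$
The second bound requires (C4) and also holds for $\ell=1$. With $h\asymp n^{-1/(2\ell+4)}$, the optimal $L^2$ rate persists for $\lambda=O(n^{(\ell+3/2)/(2\ell+4)})$. The range in Lai and Wang (2013) is $\lambda=o(n^{\ell/(2\ell+4)})$.

### 3.2. Limiting constants

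To pass to the limit we add one condition.

**(C5)** $f$ is continuous, and either (U) holds with $m\in C^{d+1}$ or (P) holds with $m\in C^4$.

**Proposition 2.** *Under* (C1)–(C3) *and* (C5), *the profiles are well defined, uniformly bounded, and continuous and $\Lambda_F$-periodic in $y$, and $v$ is bounded away from zero. In case* (U), *if $F$ is a triangle, $b$ is the unique minimizer of*
$$
\int_{\mathbb R^2/\Lambda_F}\{f(z)u^2+\kappa|D^2u|^2\}
$$
*among the $\Lambda_F$-periodic functions $u$ with $u+P_z\in S_d^r(\triangle_F)$.*

The last problem is a finite-dimensional least squares problem on two triangles. For a periodic function $u$, let $\langle u\rangle$ be its integral over $\mathcal C_F/\Lambda_F$, divided by the area ($\dim F=2$) or length ($\dim F=1$) of a period of $\Lambda_F$. Define
$$
A_1=\sum_{\dim F=2}\int_F\langle b^2\rangle f,\qquad
A_2=\sum_{\dim F=1,\ F\subset\partial\Omega}\int_F\langle w^2\rangle f,\qquad
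A_3=\sum_{\dim F=2}\int_F\langle v\rangle f ,
$$
where the integrals are taken in $z$.

**Theorem 2.** *Under* (C1)–(C3) *and* (C5),
$$
\|\widehat m_\lambda-m\|_{L^2}^2=\{A_1+o_P(1)\}\delta^{2d+2}+\{A_2+o_P(1)\}\frac{\rho^2}{\delta^3}+\frac{A_3+o_P(1)}{n\delta^2}. \tag{3.1}
$$
*The constants are finite and $A_3>0$. Also, $A_2>0$ unless $m_{\nu\nu}$ vanishes on $\partial\Omega$. In case* (U), *$A_1>0$ unless $m$ is a polynomial of degree at most $d$. If* (C4) *also holds, then with $e_n=\delta^{d+1}+\rho\delta^{-2}+\gamma_n$,*
$$
\|\widehat m_\lambda-m\|_\infty=\max_F\sup_{z\in\overline F,\ y\in\mathcal C_F}\Big[\Big|\delta^{d+1}b(y)+\frac{\rho}{\delta^2}w(y)\Big|+\gamma_n\{2(\dim F)\,v(y)\}^{1/2}\Big]+o_P(e_n). \tag{3.2}
$$

### 3.3. Asymptotic bias and normality

**Theorem 3.** *Assume* (C1)–(C3) *and* (C5). *Fix $x\in\Omega$, let $F$ be the face containing it, take the profiles at $(F,x)$, and put $y_n=(x-p_F)/\delta$. If $x\notin\partial\Omega$, then*
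$$
s_{\lambda,m}(x)-m(x)=\delta^{d+1}b(y_n)-\rho\,\frac{\Delta^2m(x)}{f(x)}+o_P(\delta^{d+1}+\rho),
$$
*where $\Delta$ is the Laplacian. If $x\in\partial\Omega$, then*
$$
s_{\lambda,m}(x)-m(x)=\delta^{d+1}b(y_n)+\rho\delta^{-2}w(y_n)+o_P(\delta^{d+1}+\rho\delta^{-2}).
$$
*In both cases, $\{n\delta^2/v(y_n)\}^{1/2}\{\widehat m_\lambda(x)-s_{\lambda,m}(x)\}\Rightarrow N(0,1)$.*

Thus the limit law is available when bias and standard deviation have the same order. No undersmoothing is needed.

## 4. Examples

### 4.1. Fine triangulations

In case (P) the limits do not depend on the triangulation or on the degree.

**Proposition 3.** *Assume* (C1)–(C3) *and* (C5), *in case* (P). *On faces in the interior of $\Omega$, $w=0$ and $v=\sigma^2/(16\sqrt f)$. On a boundary edge, at distance $u$ from $\partial\mathcal C_F$,*
$$
w=-\frac{m_{\nu\nu}}{\sqrt f}\,\psi\Big(\frac{f^{1/4}u}{\sqrt2}\Big),\qquad \psi(t)=e^{-t}(\cos t-\sin t),\qquad v\le\frac{\sigma^2}{2\sqrt{6f}},
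$$
*with equality at $u=0$. Here $m_{\nu\nu}$, $\sigma$ and $f$ are evaluated at $z$. Consequently,*
$$
A_1=0,\qquad A_2=\frac{\sqrt2}{4}\int_{\partial\Omega}m_{\nu\nu}^2f^{-1/4},\qquad A_3=\frac1{16}\int_\Omega\sigma^2f^{1/2}.
$$
*If* (C4) *also holds, then up to $o_P(\sqrt\rho+\gamma_n)$,*
$$
\|\widehat m_\lambda-m\|_\infty=\max\Big\{\frac{\gamma_n}{2}\sup_\Omega\frac{\sigma}{f^{1/4}},\ \ \sup_{\partial\Omega}\Big(\sqrt{\frac\rho f}\,|m_{\nu\nu}|+\frac{\gamma_n\sigma}{(6f)^{1/4}}\Big),\ \ \sqrt\rho\,w_*\Big\},
$$
*where $w_*$ is the largest value of $\sup_y|w(y)|$ over the corners of $\Omega$.*

If $A_2>0$, the leading term of (3.1) is minimized at $\rho=\{2A_3/(5A_2n)\}^{4/7}$, where it has order $n^{-5/7}$. If $\sigma$ and $f$ are constant and $\sqrt\rho=o(\gamma_n)$, the boundary determines the supremum norm error, because $6^{-1/4}>1/2$.

### 4.2. Quintic splines

Let $r=1$ and $d=5$, the space used in most of the experiments of Lai and Wang (2013). For a triangle $F$, let $u_1,u_2,u_3$ be the linear parts of its barycentric coordinates, so that $u_1+u_2+u_3=0$. Let $\mathcal B_k$ be the $k$th Bernoulli polynomial on $[0,1)$, extended with period 1. Put
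$$
\Pi(u)=u_1u_2u_3(u_1-u_2)(u_2-u_3)(u_3-u_1).
$$
Off the edges of $\triangle_F$, the fractional parts $t_i$ of the $u_i$ sum to 1 or 2. Let $\Psi=\Pi(t_1,t_2,t_3)$ in the first case and $\Psi=\Pi(1-t_1,1-t_2,1-t_3)$ in the second, with $\Psi=0$ on the edges. Below, $j,k$ are the two indices other than $i$.

**Proposition 4.** *Assume* (C1)–(C3) *and* (C5), *in case* (U), *with $r=1$ and $d=5$, and let $F$ be a triangle. There is a unique representation $P_z=\sum_i(a_iu_i^6+c_iu_j^3u_k^3)+c_0\Pi(u)$, and*
$$
b=-\sum_{i=1}^3\Big\{a_i\mathcal B_6(u_i)+c_i\mathcal B_3(u_j)\mathcal B_3(u_k)+\Big(a_i-\frac{c_i}{20}\Big)\vartheta_i\mathcal B_4(u_i)\Big\}-c_0\Psi,
$$
*where*
$$
\vartheta_i=\frac{25}{33}\cdot\frac{f(z)+1584\,\kappa|\nabla u_i|^4}{f(z)+1680\,\kappa|\nabla u_i|^4}.
$$

## 5. Discussion

In cases (U) and (P), the error is made up of a periodic approximation bias, a shrinkage bias concentrated at the boundary, and noise. Theorem 2 shows how the three combine in each norm.

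Theorem 1 covers all quasi-uniform triangulations, but we claim limiting constants only in cases (U) and (P). The corner profiles, and the profiles in case (U) other than that of Proposition 4, are characterized by (2.1) and Proposition 2 and are not evaluated in closed form. Data-driven choices of $\lambda$ and $\triangle$ are not treated.

## Appendix: Proofs

The positive constants $c,C$ do not depend on $n$ or $x$, and $n$ is taken large.

### A.1. Preliminaries

The triangles $Q$ of the $\lceil1/\delta\rceil$-fold refinement of $\triangle_0$ are called *cells*. Their number is of order $\delta^{-2}$. Put
$$
[u]_Q^2=\sum_{k=0}^2\delta^{2k-2}\int_Q|D^ku|^2,\qquad [u]^2=\sum_Q[u]_Q^2,\qquad \chi_{x,Q}=e^{-c\operatorname{dist}(x,Q)/\delta}.
$$
The constant in $\chi_{x,Q}$ may decrease from line to line; always $\sum_Q\chi_{x,Q}\le C$. The cells have finitely many shapes. Scaling the Sobolev inequalities therefore gives, for $x,x'\in Q$,
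$$
|u(x)|\le C[u]_Q,\qquad |u(x)-u(x')|\le C\Big(\frac{|x-x'|}\delta\Big)^{1/2}[u]_Q,\qquad [u]_Q^2\le C\int_Q\Big(\frac{u^2}{\delta^2}+\delta^2|D^2u|^2\Big). \tag{A.1}
$$
Define
$$
a(u,s)=\delta^{-2}\{E(us)+\rho\mathcal E(u,s)\},\qquad \widehat a(u,s)=\delta^{-2}\{E_n(us)+\rho\mathcal E(u,s)\}.
$$
The contribution of a cell to $a(u,s)$ is at most $C[u]_Q[s]_Q$ in absolute value. For $s\in\mathcal S$ we have the inverse inequality $h^4\mathcal E(s,s)\le C\int s^2$. Since $\delta^4\le C(h^4+\rho)$, (A.1) gives
$$
a(s,s)\ge c[s]^2,\qquad s\in\mathcal S. \tag{A.2}
$$

We use the stable local basis theorem of Davydov and Schumaker (2002); see also Lai and Schumaker (2007, Chapter 11). For $d\ge3r+2$, there are a basis $\{\phi_j\}$ of $\mathcal S$ and triangles $\tau_j\in\triangle$ with the following properties. The coefficient of $\phi_j$ in $s$ is a Bernstein–Bézier coefficient of $s|_{\tau_j}$. Also $\|\phi_j\|_\infty\le C$, and $\phi_j$ is supported within distance $Ch$ of $\tau_j$. The constants depend only on $d$ and the smallest angle.

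Let $Iu$ be the spline whose $j$th coefficient is that of the $L^2(\tau_j)$ projection of $u$ onto polynomials of degree $d$. Then $I$ is a local projector onto $\mathcal S$. The Bramble–Hilbert lemma on discs, half-discs and sectors gives
$$
|u-Iu|_{W^{k,p}(\tau)}\le Ch^{l-k}|u|_{W^{l,p}(\tau^*)},\qquad 0\le k\le l\le d+1,\quad p\in\{2,\infty\}, \tag{A.3}
$$
where $\tau^*$ is a $Ch$-neighborhood of $\tau\in\triangle$ in $\Omega$. In particular, $[Iu]_Q^2\le C\sum[u]_{Q'}^2$, summed over the cells $Q'$ within $C\delta$ of $Q$.

**Lemma 1.** *For each cell, let $\Xi_Q$ be a function of $(X,\epsilon)$ with values in a separable Hilbert space. Suppose $\|\Xi_Q\|\le N1_Q(X)$, where $E(N^2\mid X)\le C$. Then $z_Q=\delta^{-2}\|(E_n-E)\Xi_Q\|$ satisfies $Ez_Q^2\le C/(n\delta^2)$. If also $N\le C/\gamma_n$, there is a constant $A$ such that $P(\max_Qz_Q>A\gamma_n)\to0$.*

**Proof.** The first claim follows from $P(X\in Q)\le C\delta^2$. For the second, we use Bernstein's inequality in Hilbert space (Pinelis (1994)). If independent centered summands have norms at most $T$ and total second moment at most $s^2$, their sum has norm greater than $t$ with probability at most $2\exp\{-t^2/(2s^2+2Tt/3)\}$. With $t=An\delta^2\gamma_n$, this is at most $2\exp\{-cA^2L/(1+A)\}$. There are $O(e^{2L})$ cells, so a large $A$ suffices. ∎

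Let $\mathrm{ev}_x$ be evaluation at $x$, viewed in the dual of $(H^2(Q),[\cdot]_Q)$. Apply Lemma 1 to $1_Q(X)$ times each of
$$
\mathrm{ev}_X\otimes\mathrm{ev}_X,\qquad \sigma(X)\epsilon\,\mathrm{ev}_X,\qquad B(X)\,\mathrm{ev}_X/\sup\nolimits_Q|B|,
$$
with $0/0=0$. Call the resulting variables $\theta_Q$, $\zeta_Q$ and $\zeta_Q'$. The event $\{\max_Q\theta_Q\le A\gamma_n\}$ depends only on the design and has probability tending to one. All bounds involving $\widehat a$ are understood on this event. There,
$$
\delta^{-2}|(E_n-E)(us1_Q)|\le A\gamma_n[u]_Q[s]_Q . \tag{A.4}
$$
Since $\gamma_n\to0$, the form $\widehat a$ satisfies (A.2) and the same cellwise bound as $a$. In particular, $\widehat m_\lambda$ is unique.

Put $G_x=\delta^2K_x$, so that $a(G_x,s)=s(x)$ on $\mathcal S$. Define $\widehat G_x\in\mathcal S$ by $\widehat a(\widehat G_x,s)=s(x)$ on $\mathcal S$.

**Lemma 2.** *For all $x$ and $Q$, and all $x'$ in a cell with $x$,*
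$$
[G_x]_Q+[\widehat G_x]_Q\le C\chi_{x,Q},\qquad [\widehat G_x-G_x]_Q\le C\gamma_n^{1/2}\chi_{x,Q},\qquad [G_x-G_{x'}]_Q\le C\Big(\frac{|x-x'|}{\delta}\Big)^{1/4}\chi_{x,Q}.
$$
*Moreover, $\delta^{-2}\int G_x^2\asymp1$ and $\widehat G_x(x)\ge c$.*

**Proof.** We use a cut-off argument familiar from finite element theory; see, for example, Målqvist and Peterseim (2014). Write $G=G_x$. From $c[G]^2\le G(x)\le C[G]$ we get $[G]\le C$.

Let $\Omega_R$ be the union of the cells at distance at least $R\delta$ from $x$, and put $H(R)=\sum_{Q\subset\Omega_R}[G]_Q^2$. Take a smooth $\varphi$ that vanishes within $R\delta$ of $x$ and equals 1 beyond $(R+1)\delta$, with $|D^k\varphi|\le C\delta^{-k}$. For a fixed large $R_0$, the spline $s=I(\varphi G)$ vanishes off $\Omega_{R-R_0}$ and equals $G$ on $\Omega_{R+R_0}$. If $R>2R_0$, then $a(G,s)=s(x)=0$, and hence
$$
cH(R+2R_0)\le a(s,s)=a(s-G,s)\le C\{H(R-2R_0)-H(R+2R_0)\}.
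$$
So $H$ decays geometrically. The same proof applies to $\widehat G_x$.

Next, $\widehat a(\widehat G_x-G_x,s)=(a-\widehat a)(G_x,s)$ and (A.4) give $[\widehat G_x-G_x]\le C\gamma_n$. Also, (A.1) and (A.2) give $[G_x-G_{x'}]\le C(|x-x'|/\delta)^{1/2}$. Taking geometric means with the decay bound proves the second and third inequalities.

Finally, $\delta^{-2}\int G_xf=a(G_x,1)=1$. By the decay, at least half of this integral comes from within distance $C\delta$ of $x$. The Cauchy–Schwarz inequality gives $\delta^{-2}\int G_x^2\ge c$. It follows that $\widehat G_x(x)\ge c[\widehat G_x]^2\ge c$. ∎

**Proof of Proposition 1.** The order of $V$ follows from Lemma 2. That lemma also gives
$$
|K_x(x')|\le C\delta^{-2}e^{-c|x-x'|/\delta},\qquad \int K_xf=1,\qquad \int_Q|D^2G_x|\le C\chi_{x,Q}. \tag{A.5}
$$
Hence $\|B\|_\infty\to0$ by the uniform continuity of $m$.

For $m\in W^{\ell+1,\infty}$ write
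$$
B=B_1+\rho\delta^{-2}w_n,\qquad B_1(x)=a(G_x,m)-m(x),\qquad w_n(x)=-\mathcal E(G_x,m).
$$
Replacing $m$ by $m-Im$ leaves $B_1$ unchanged. So (A.3) and (A.5) give
$$
\|B_1\|_\infty\le C(h^{\ell+1}+\rho\delta^{-2}h^{\ell-1}),\qquad \|w_n\|_\infty\le C. \tag{A.6}
$$
If $\ell\ge2$, then $D^2m$ is Lipschitz, and $w_n(x)=-D^2m(x):\int D^2G_x+O(\delta)$. When $\operatorname{dist}(x,\partial\Omega)>3\delta$, take a cut-off $\varphi$ supported in the interior of $\Omega$, equal to 1 within $\operatorname{dist}(x,\partial\Omega)-2\delta$ of $x$, and with $|D^k\varphi|\le C\delta^{-k}$. Then $\int D^2(\varphi G_x)=0$, and Lemma 2 bounds the rest. Thus, for all $x$,
$$
|w_n(x)|\le C\{\delta+e^{-c\operatorname{dist}(x,\partial\Omega)/\delta}\}. \tag{A.7}
$$
Therefore $\|w_n\|_{L^2}\le C\delta^{1/2}$, and the stated bounds follow. ∎

### A.2. Proof of Theorem 1

The spline $s^*=m+B$ satisfies $a(s^*,s)=\delta^{-2}E(ms)$ on $\mathcal S$, while $\widehat a(\widehat m_\lambda,s)=\delta^{-2}E_n(Ys)$. Hence
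$$
\widehat a(\widehat m_\lambda-s^*,s)=\delta^{-2}\{E_n(\sigma\epsilon s)-(E_n-E)(Bs)\}.
$$
Take $s=\widehat G_x$ and put $W(x)=E_n(\sigma\epsilon K_x)$. Lemma 2 gives
$$
\widehat m_\lambda-m=B+W+U,\qquad |U(x)|\le C\sum_Q\chi_{x,Q}\big(\gamma_n^{1/2}\zeta_Q+\zeta'_Q\sup\nolimits_Q|B|\big). \tag{A.8}
$$
The same formula holds for $s_{\lambda,m}$ with $W$ and $\zeta_Q$ omitted.

*The $L^2$ norm.* By Lemma 1 and $\|B\|_\infty\to0$,
$$
\|U\|_{L^2}^2\le C\delta^2\sum_Q(\gamma_n\zeta_Q^2+\|B\|_\infty^2\zeta_Q'^2)=o_P\{(n\delta^2)^{-1}\}.
$$
The kernel $K$ is symmetric. The operator $\mathcal Ku(x)=\int K_xuf$ is a contraction in $L^2$, since $\|\mathcal Ku\|_{L^2}^2\le\delta^2a(\mathcal Ku,\mathcal Ku)=\int u(\mathcal Ku)f$. Thus
$$
\int BWf=E_n(\sigma\epsilon\,\mathcal KB)=O_P(n^{-1/2}\|B\|_{L^2})=O_P(\delta)\{\|B\|_{L^2}^2+(n\delta^2)^{-1}\}.
$$
Next, $\|W\|_{L^2}^2=n^{-2}\sum_{i,j}\epsilon_i\epsilon_j\Gamma(X_i,X_j)$, where $\Gamma(x,x')=\sigma(x)\sigma(x')\int K_xK_{x'}f$. By (A.5), $|\Gamma(x,x')|\le C\delta^{-2}e^{-c|x-x'|/\delta}$.

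The off-diagonal sum has mean zero and variance $O(n^{-2}\delta^{-2})$, so it is negligible. The diagonal sum has mean $\int Vf$. It equals $(n\delta^2)^{-1}$ times an average of i.i.d. variables dominated by $C\epsilon_i^2$. The weak law for uniformly integrable arrays gives $\|W\|_{L^2}^2=\int Vf+o_P\{(n\delta^2)^{-1}\}$. This proves the first assertion.

*The supremum norm: reduction.* Taking for $Z$ a single point, and then a set of $c\delta^{-2}$ points, shows that $M_n\ge\|B\|_\infty$ and $M_n\ge c\gamma_n$. Clearly $M_n\le\|B\|_\infty+C\gamma_n$.

By (C4), $\max_i|\epsilon_i|\le n^{1/q}$ with probability tending to one. Truncate the errors at this level and center them. The centering constant is $O(n^{1/q-1})$. By Lemma 2 and (A.4), it changes $\widehat m_\lambda$ uniformly by the same order, which is $o(\gamma_n)$. We may thus assume $|\epsilon_i|\le2n^{1/q}=o(1/\gamma_n)$, with variance $1-o(1)$.

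Lemma 1 now gives $\|U\|_\infty=o_P(\gamma_n)$, and $\max_Q\zeta_Q\le A\gamma_n$ with probability tending to one. The summands of $W(x)$ are uniformly $o(\{V(x)/L\}^{1/2})$. Fix $\eta\in(0,1)$.

*Upper bound.* By Lemma 2, we can divide each cell into $C_\eta$ closed pieces so that, when $\max_Q\zeta_Q\le A\gamma_n$, $W$ oscillates by at most $\eta\gamma_n$ on each piece. In each piece choose a point that maximizes $|B|$. It suffices to bound $|B|+|W|$ at these points. They fall into a bounded number of separated classes.

We now use a rearrangement, as is usual for maxima of variables with unequal variances; see van Handel (2017). Order one class $x_1,x_2,\dots$ so that $t_k=\{M_n-|B(x_k)|\}/V(x_k)^{1/2}$ is nondecreasing. Taking $Z=\{x_1,\dots,x_k\}$ in the definition of $M_n$ shows that $t_k\ge(2\log k)^{1/2}$. Since $\log k=O(L)$, Bernstein's inequality gives, uniformly in $k$,
$$
\begin{aligned}
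P\{|B(x_k)|+|W(x_k)|>M_n+\eta\gamma_n\}
&\le P\big\{|W(x_k)|>(\sqrt{2\log k}+c\eta\sqrt L)V(x_k)^{1/2}\big\}\\
&\le 2k^{-1}e^{-c\eta^2L+o(L)} .
\end{aligned}
$$
The sum over $k$ tends to zero. So $\|B+W\|_\infty\le M_n+2\eta\gamma_n$ with probability tending to one.

*Lower bound.* Choose $Z$ attaining $M_n$ to within $\eta\gamma_n$, and let $k=|Z|$. If $\log k\le\eta^2L$, any fixed choice of $x\in Z$ has $|B(x)|\ge M_n-C\eta\gamma_n$ and $W(x)=o_P(\gamma_n)$, which suffices.

Suppose $\log k>\eta^2L$. Let $W^R(x)$ be the part of $W(x)$ that comes from cells within $R\delta$ of $x$. Fix $R$ so large that $\|W-W^R\|_\infty\le\eta\gamma_n$ when $\max_Q\zeta_Q\le A\gamma_n$. By (A.4) and the continuity of $\sigma$, we can also arrange that the variance of $W^R(x)$ given the design is at least $(1-\eta)^2V(x)$ for all $x$. The set $Z$ contains at least $c_Rk$ points whose collections of cells are disjoint. At these points the $W^R(x)$ are independent given the design.

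We use Kolmogorov's lower exponential bound (Stout (1974, Theorem 5.2.2)). Let $S$ be a sum of independent centered terms bounded by $T$, with variance $s^2$. Then $P(S>ts)\ge e^{-(1+\eta)t^2/2}$, provided that $t$ is large enough and $tT/s$ is small enough, depending only on $\eta$.

Take $t=(1-\eta)(2\log k)^{1/2}$, and set $\operatorname{sign}0=1$. At each selected point, the event
$$
\operatorname{sign}\{B(x)\}\,W^R(x)>(1-\eta)^2\{2V(x)\log k\}^{1/2}
$$
has conditional probability at least $k^{\eta-1}$. One of these events therefore occurs with conditional probability at least $1-\exp(-c_Rk^\eta)\to1$. Then $\|B+W\|_\infty\ge M_n-C\eta\gamma_n$. As $\eta$ is arbitrary, the theorem follows. ∎

### A.3. Proofs of Proposition 2 and Theorems 2 and 3

The form $a_z$ is bounded and coercive on $\mathcal V_F$ in the $H^2$ norm, by the argument for (A.2). So $g_y$ exists, is unique, and depends continuously on $y$.

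Say that a sequence $x_n\in\Omega$ has *type* $(F,z,y)$ if $x_n=p_n+\delta y_n'$, where
$$
p_n\in F\cap(p_F+\delta\Lambda_F),\qquad p_n\to z,\qquad y_n'\to y,\qquad \operatorname{dist}(p_n,\overline F\setminus F)/\delta\to\infty .
$$
The last condition is void for a vertex. Every triple is the type of some sequence. Every sequence has a subsequence with a type: take a face of least dimension with $\liminf\operatorname{dist}(x_n,F)/\delta<\infty$.

**Lemma 3.** *Assume* (C1)–(C3) *and* (C5). *The $H^2$ norm of $g_y$ beyond distance $R$ from $y$ is at most $Ce^{-cR}$. If $x_n$ has type $(F,z,y)$, then $n\delta^2V(x_n)\to v(y)$ and $w_n(x_n)\to w(y)$. In case* (U), *$\delta^{-d-1}B_1(x_n)\to b(y)$, and* (2.1) *holds for every $s\in S_d^r(\triangle_F)$ of polynomial growth. In case* (P), *$\|B_1\|_\infty=o(\rho)$.*

**Proof.** The set $(\Omega-p_n)/\delta$ agrees with $\mathcal C_F$ on discs about the origin whose radii tend to infinity. In case (U), the rescaled triangulation agrees there with $\triangle_F$. The function $g_n=G_{x_n}(p_n+\delta\,\cdot)$ satisfies
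$$
\int g_ns\,f(p_n+\delta\,\cdot)+\rho\delta^{-4}\mathcal E(g_n,s)=s(y_n') \tag{A.9}
$$
for every rescaled spline $s$. By Lemma 2, $g_n$ is bounded in $H^2$ with uniformly exponential tails. A subsequence converges on bounded sets, weakly in $H^2$ and uniformly, to some $g\in\mathcal V_F$ with the same tail bound.

In case (P), let $s$ be smooth with bounded support. By (A.3), the rescaled operator $I$ approximates it in $H^2$ with error $O(h/\delta)$. Passing to the limit in (A.9) gives $a_z(g,s)=s(y)$. Such functions are dense, so $g=g_y$.

In case (U), (A.9) gives $a_z(g,s)=s(y)$ for all splines of bounded support on $\triangle_F$. Given any spline $s$ on $\triangle_F$, cut it off between radii $R$ and $R+1$, and apply the rescaled $I$ for a large $J$. The result has bounded support and equals $s$ within radius $R-C$. Its $H^2$ norm is at most $C$ times that of $s$ within radius $R+1$. Letting $R\to\infty$ extends the identity to splines of polynomial growth, which include $\mathcal V_F$. Again $g=g_y$.

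The whole sequence therefore converges, and the limits of $n\delta^2V$ and $w_n$ follow. In case (U), subtract from $m$ its Taylor polynomial of degree $d$ at $p_n$; this does not change $B_1$. The rescaled remainder, divided by $\delta^{d+1}$, tends to $P_z$ locally in $C^2$. It and its first two derivatives have uniform polynomial growth. This gives the limit of $B_1$. In case (P), use (A.6) with $\ell=3$. ∎

**Proof of Proposition 2.** The bounds follow from Lemma 3, (A.6) and Proposition 1. Continuity follows from that of $y\mapsto g_y$ and the uniform decay. A sequence of type $(F,z,y)$ also has type $(F,z,y+k)$ for $k\in\Lambda_F$, which proves periodicity.

Consider case (U). For a bounded functional $\phi$ on $\mathcal V_F$, the function $y\mapsto\phi(g_y)$ is its representer with respect to $a_z$. Apply this with the integrals defining $b+P_z$ and $w$ restricted to large discs. Both functions are then pointwise limits of splines. On each triangle this is convergence of polynomials, so both are splines, and
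$$
a_z(w,s)=-D^2m(z):\int D^2s\qquad\text{for all }s\in\mathcal V_F\text{ of bounded support}. \tag{A.10}
$$

Let $F$ be a triangle. Applying (2.1) to $b+P_z$ gives $a_z(g_y,b)=0$ for all $y$. Write $b=b_0+b^\perp$, where $b_0$ is a periodic spline and $b^\perp$ is orthogonal to all periodic splines for the form $a_z$ on $\mathbb R^2/\Lambda_F$. The sum of the lattice translates of $g_y$ is a periodic spline, so $a_z(g_y,b^\perp)=0$. Hence $b_0(y)=a_z(g_y,b_0)=0$. Thus $b=b^\perp$, which is the minimizing property. ∎

**Proof of Theorem 2.** By Theorem 1, it suffices to evaluate $\int(B^2+V)f$ and $M_n$.

For the integrals we use periodic unfolding (Cioranescu, Damlamian, and Griso (2002)). Let $F$ be a triangle and $\mathcal Y$ a period parallelogram of $\Lambda_F$. For $z\in F$, let $p_n(z)\in p_F+\delta\Lambda_F$ satisfy $z\in p_n(z)+\delta\mathcal Y$. For uniformly bounded functions $\phi_n$, extended by zero outside $\Omega$,
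$$
\int_F\phi_n=\int_F\frac1{|\mathcal Y|}\int_{\mathcal Y}\phi_n(p_n(z)+\delta y)\,dy\,dz+O(\delta).
$$
Lemma 3 and dominated convergence give $n\delta^2\int Vf\to A_3$ and, in case (U), $\delta^{-2d-2}\int B_1^2f\to A_1$.

Apply the same formula along each boundary edge, to the strip of width $R\delta$. The ends of these strips have area $O_R(\delta^2)$. By (A.7), the rest of $\Omega$ contributes $O(\delta+e^{-cR})$ to $\delta^{-1}\int w_n^2f$. Letting $n\to\infty$ and then $R\to\infty$ gives $\delta^{-1}\int w_n^2f\to A_2<\infty$.

In case (U), (A.7) bounds the cross term by $C\delta^{d+1}\rho\delta^{-1}=o(\delta^{2d+2}+\rho^2\delta^{-3})$. In case (P), $B_1=o(\rho)$ is negligible. This proves (3.1).

If $b=0$ in case (U), then $P_z$ is a spline of degree $d$, so $P_z=0$. This proves the claim about $A_1$. On a half-plane, tangential derivatives integrate to zero, so the right side of (A.10) is $-m_{\nu\nu}(z)\int s_{\nu\nu}$. Take $s=\beta_1(\beta_2\beta_3)^{r+1}$ on one boundary triangle and zero elsewhere, where the $\beta_i$ are barycentric coordinates and $\beta_1=0$ on the boundary. This spline has degree $2r+3\le d$, and $\int s_{\nu\nu}\neq0$. So $w\not\equiv0$ when $m_{\nu\nu}(z)\ne0$. In case (P) the same follows from the formula for $w$ derived in Section A.4. This proves the claim about $A_2$.

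Let $M_n'$ be the maximum in (3.2). It suffices to argue along subsequences, so assume that each of the three terms of $e_n$, divided by $e_n$, converges. If $x_n$ has type $(F,z,y)$ and $(\log k_n)/L\to\alpha$, then Lemma 3 gives
$$
|B(x_n)|+\{2V(x_n)\log k_n\}^{1/2}=|\delta^{d+1}b(y)+\rho\delta^{-2}w(y)|+\gamma_n\{2\alpha v(y)\}^{1/2}+o(e_n). \tag{A.11}
$$

Fix $(F,z,y)$. Consider the points $p+\delta y$, where $p\in F\cap(p_F+\delta\Lambda_F)$, $|p-z|\le1/L$, and $\operatorname{dist}(p,\overline F\setminus F)\ge\sqrt\delta$. They contain a separated set $Z_n$ with $(\log|Z_n|)/L\to\dim F$. Every choice $x_n\in Z_n$ has type $(F,z,y)$. Since the profiles are bounded, a fixed triple attains $M_n'/e_n$ to within any given tolerance for all large $n$. So (A.11) gives $M_n\ge M_n'-o(e_n)$.

Conversely, let $Z_n$ attain $M_n$ up to $o(e_n)$, with $(\log|Z_n|)/L\to\alpha\in[0,2]$. If $\alpha>0$, at most $CL^2\delta^{1-\lceil\alpha\rceil}=o(|Z_n|)$ points of $Z_n$ lie within $L\delta$ of faces of dimension less than $\alpha$. Choose $x_n$ among the other points, or arbitrarily in $Z_n$ if $\alpha=0$. A subsequence has a type with $\dim F\ge\alpha$, and (A.11) gives $M_n\le M_n'+o(e_n)$. ∎

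**Proof of Theorem 3.** Along any subsequence on which $y_n$ converges to some $y$ modulo $\Lambda_F$, the constant sequence $x$ has type $(F,x,y)$. By periodicity and continuity,
$$
n\delta^2V(x)=v(y_n)+o(1),\qquad w_n(x)=w(y_n)+o(1),\qquad B_1(x)=\delta^{d+1}b(y_n)+o(\delta^{d+1}+\rho).
$$

For interior $x$, take a fixed cut-off $\varphi$ supported in the interior and equal to 1 near $x$. Integration by parts and (A.5) give, uniformly for $x'$ near $x$,
$$
\mathcal E(K_{x'},m)=\int K_{x'}\Delta^2(\varphi m)+O(\delta^{-2}e^{-c/\delta})=\frac{\Delta^2m(x')}{f(x')}+o(1).
$$
This proves both expansions with $B(x)$ in place of $s_{\lambda,m}(x)-m(x)$. It also shows that $|B|\le C(\delta^{d+1}+\rho)$ near an interior $x$. Everywhere, $|B|\le C(\delta^{d+1}+\rho\delta^{-2})$. By (A.8) and Lemma 1, $s_{\lambda,m}(x)-m(x)-B(x)$ is $O_P\{(n\delta^2)^{-1/2}\}$ times the relevant bound, since distant cells contribute only $O_P(e^{-c/\delta})$.

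Finally, (A.8) gives $\widehat m_\lambda(x)-s_{\lambda,m}(x)=W(x)+o_P\{V(x)^{1/2}\}$. The summands of $W(x)/V(x)^{1/2}$ are bounded by $C|\epsilon_i|(n\delta^2)^{-1/2}$. Since $\epsilon$ is independent of $X$, the Lindeberg sum at level $\eta$ is at most $E[\epsilon^21\{|\epsilon|>c\eta(n\delta^2)^{1/2}\}]\to0$. ∎

### A.4. Proofs of Propositions 3 and 4

**Proof of Proposition 3.** Write $f=f(z)$. On the plane, $\int D^2g_y=0$, and Plancherel's formula gives
$$
\int g_y^2=(2\pi)^{-2}\int(f+|\xi|^4)^{-2}d\xi=f^{-3/2}/16 .
$$

On the half-plane $\{u\ge0\}$, the stated function $\widetilde w(u)$ satisfies $f\widetilde w+\widetilde w''''=0$, $\widetilde w''(0)=-m_{\nu\nu}$, and $\widetilde w'''(0)=0$. Integration by parts gives $a_z(\widetilde w,g_y)=-m_{\nu\nu}\int\partial_u^2g_y=w(y)$. By the decay of $g_y$ and a cut-off, the left side equals $\widetilde w(y)$. So $w=\widetilde w$. The values of $A_2$ and $A_3$ follow, since $\int_0^\infty\psi^2=1/4$. Also $|\psi|\le\psi(0)=1$.

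It remains to treat $v$ on the half-plane. Let $k(u)=g_y(y)$ when $f=1$ and $y$ has depth $u$. For general $f$, scaling gives $g_y(y)=f^{-1/2}k(f^{1/4}u)$. Differentiating (2.1) gives $\partial_f\{g_y(y)\}=-\int g_y^2$. Therefore
$$
v=\sigma^2f^{-1/2}\Phi(f^{1/4}u),\qquad \Phi(u)=\tfrac12k(u)-\tfrac14uk'(u). \tag{A.12}
$$
The number $k(0)$ is the deflection under a unit edge load of a free plate on an elastic foundation, a problem that goes back to Westergaard (1926). We compute it and show that $\Phi$ is largest at 0.

Take the Fourier transform along the boundary. At frequency $\xi$, put $p=(1+\xi^4)^{1/2}$ and $\mu=\{2(p+\xi^2)\}^{1/2}$. The energy of $\phi\in H^2(0,\infty)$ is
$$
\int_0^\infty(\phi''^2+2\xi^2\phi'^2+p^2\phi^2)=\int_0^\infty(\phi''+\mu\phi'+p\phi)^2+\phi_0^{\mathsf T}\mathbf M\phi_0,\qquad \mathbf M=\begin{pmatrix}p\mu&p\\p&\mu\end{pmatrix},
$$
where $\phi_0=(\phi(0),\phi'(0))^{\mathsf T}$. Let $\mathbf A=\begin{pmatrix}0&1\\-p&-\mu\end{pmatrix}$ and $\mathbf N=\operatorname{diag}(0,1)$. By variation of constants, the squared norm $k_\xi(u)$ of evaluation at $u$ is the $(1,1)$ entry of
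$$
e^{u\mathbf A}\mathbf M^{-1}e^{u\mathbf A^{\mathsf T}}+\int_0^ue^{t\mathbf A}\mathbf Ne^{t\mathbf A^{\mathsf T}}dt ,
$$
and $k(u)=(2\pi)^{-1}\int k_\xi(u)\,d\xi$. The substitution $t=p-\xi^2$ gives
$$
k(0)=\frac1\pi\int_0^\infty\frac{\mu\,d\xi}{p(p+2\xi^2)}=\frac2\pi\int_0^1\frac{dt}{(3-t^2)\sqrt{1-t^2}}=\frac1{\sqrt6}.
$$

Direct multiplication shows that
$$
\mathbf A\mathbf M^{-1}+\mathbf M^{-1}\mathbf A^{\mathsf T}+\mathbf N=-\frac{2(1,-\mu/2)^{\mathsf T}(1,-\mu/2)+\xi^2\mathbf N}{\mu^2-p}.
$$
Hence $-k_\xi'(u)=\Theta(\mu u)/(\mu^2-p)$, where
$$
\Theta(t)=e^{-t}(2\mathsf c^2+\omega\mathsf s^2),\qquad \mathsf c=\cos\alpha t,\qquad \mathsf s=\frac{\sin\alpha t}{\alpha},\qquad \omega=\frac{\xi^2}{\mu^2}<\frac14,\qquad \alpha=\Big(\frac14-\omega\Big)^{1/2}.
$$
On $[0,\pi]$ we have $\mathsf c,\mathsf s\ge0$, so
$$
e^t\Theta'(t)=-\omega(\mathsf c-\mathsf s)^2-(2-\omega)\mathsf c^2-4\alpha^2\mathsf c\mathsf s\le0 .
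$$
For $t\ge\pi$,
$$
t\Theta(t)\le e^{-t}(2t+t^3/4)<1<\int_0^\pi e^{-t'}(1+\cos t')\,dt'\le\int_0^\pi\Theta .
$$
Thus $t\Theta(t)\le\int_0^t\Theta$ for all $t\ge0$. Integrating over $\xi$ gives $0\le-uk'(u)\le k(0)-k(u)$. By (A.12), $\Phi(u)\le\Phi(0)=1/(2\sqrt6)$.

On a boundary edge, then, $|w|$ and $v$ are both largest at $u=0$. In (3.2), interior edges and vertices are dominated by triangles, and boundary vertices of angle $\pi$ are dominated by boundary edges. The remaining faces give the three stated terms. ∎

**Proof of Proposition 4.** Suppose $\sum_i(a_iu_i^6+c_iu_j^3u_k^3)=0$. Then $a_2u_2^6+c_1u_2^3u_3^3+a_3u_3^6$ is divisible by $u_1^3$. So the quadratic $a_2t^2+c_1t+a_3$ in $t=(u_2/u_3)^3$ has a triple zero at $-1$, and it vanishes. By symmetry, the six sextics are independent. Their span contains no nonzero alternating polynomial, while $\Pi$ is alternating. The seven forms are therefore a basis of the homogeneous sextics.

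The function $\mathcal B_k$ is of class $C^{k-2}$. The function $\Psi$ vanishes on the edges and has leading form $\Pi(u)$ on each triangle. Across an edge $u_1\in\mathbb Z$, both of its one-sided gradients equal $-t_2^2t_3^2(t_2-t_3)\nabla u_1$. By symmetry, $\Psi\in C^1$. So the proposed $b$ is periodic and even, and $b+P_z\in S_5^1(\triangle_F)$. By Proposition 2, it remains to show that $b$ is orthogonal to the periodic splines. For odd splines this is automatic.

Let $s$ be an even periodic spline. Its gradient vanishes at vertices and at edge midpoints. At the origin, the quadratic parts of its pieces jump by multiples of $u_i^2$ across the lines $u_i=0$. By evenness, three consecutive jumps sum to zero. Since the $u_i^2$ are independent, all jumps vanish.

A quintic on a triangle is determined by its derivatives of order at most two at the vertices and its normal derivatives at the edge midpoints (the Argyris element). So $s$ is determined by its value and Hessian at the origin. The even periodic splines thus have dimension at most four, and are spanned by $1$ and the three functions $\mathcal B_4(u_i)$.

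The form $a_z$ on the torus is diagonal in the Fourier basis. Only the Fourier modes of $b$ that depend on $u_i$ alone therefore matter for orthogonality to $1$ and $\mathcal B_4(u_i)$. The function $\Psi$ has no such modes, because it changes sign when $u_j$ and $u_k$ are exchanged. From
$$
\mathcal B_k(t)=-k!\sum_{l\ne0}(2\pi\mathrm il)^{-k}e^{2\pi\mathrm ilt},
$$
the corresponding part of $\mathcal B_3(u_j)\mathcal B_3(u_k)$ is $-\mathcal B_6(u_i)/20$, and the other two products contribute nothing. The relevant part of $b$ is thus $-(a_i-c_i/20)(\mathcal B_6+\vartheta_i\mathcal B_4)(u_i)$, which has mean zero. Finally,
$$
\int_0^1\mathcal B_4^2=\frac1{2100},\qquad \int_0^1\mathcal B_4\mathcal B_6=-\frac1{2772},\qquad \int_0^1\mathcal B_4''^2=\frac45,\qquad \int_0^1\mathcal B_4''\mathcal B_6''=-\frac47 .
$$
Orthogonality to $\mathcal B_4(u_i)$ therefore holds when
$$
\vartheta_i=\frac{f(z)/2772+4\kappa|\nabla u_i|^4/7}{f(z)/2100+4\kappa|\nabla u_i|^4/5},
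$$
which is the stated value. ∎
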